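# Beyond step-up procedures: admissible False Discovery Rate control over a continuum of hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Delattre and Roquain proved that step-up procedures control the false discovery rate (FDR) over a general measure space of hypotheses, either under positive dependence (PRDS) of the finite dimensional distributions or, after reshaping, under arbitrary dependence. We strengthen both cases. Under arbitrary dependence, we construct for each reshaped step-up procedure an explicit procedure that contains it and controls the FDR at the same level $\alpha$. On the unit interval, for $\alpha<1/4$, the new procedure has worst-case FDR exactly $\alpha$ for every positive volume of true nulls, and it is admissible among symmetric threshold rules. Under positive dependence, we show that finite dimensional PRDS extends to monotone events of the whole process. This answers a question of the same authors and gives FDR control for monotone self-consistent procedures, including geometrically constrained ones.

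**Keywords:** admissibility; arbitrary dependence; continuous testing; false discovery rate; positive dependence; self-consistency.

## 1. Introduction

### 1.1. Motivations

When a signal is tested at every point of a domain, the FDR of Benjamini and Hochberg [1] becomes an expected ratio of volumes. The basic result in this setting is Theorem 4.1 of Blanchard, Delattre and Roquain [3]. It bounds the FDR of a step-up procedure by $\alpha\Pi(\mathcal H_0)$, where $\Pi(\mathcal H_0)$ is the weighted proportion of true nulls. The shape function may be linear under finite dimensional PRDS. Under arbitrary dependence it is taken from a more conservative family $\beta_\nu$.

Section 6 of [3] points out two limitations. First, the factor $\Pi(\mathcal H_0)$ leaves part of the level unused. Second, for procedures that are not of step-up form, the PRDS result requires a condition on the entire process. When this condition follows from its finite dimensional version is left open there.

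### 1.2. Contribution and presentation of this work

Under arbitrary dependence, we build a procedure $R^*$ that contains the step-up procedure and controls the FDR under the same assumptions. On $[0,1)$ with uniform weights, it uses the whole level for every volume of true nulls. Moreover, no valid symmetric threshold rule containing $R^*$ rejects a larger volume, even for one path of $p$-values. Within this class, the improvement therefore cannot be taken further.

Under positive dependence, we prove that finite dimensional PRDS suffices for all monotone self-consistent procedures, with no regularity condition on the paths.

Sections 2 and 3 give the setting and the construction. Section 4 states the main result and two applications, and Section 5 contains its proof. Limitations are discussed in Section 6. Two technical lemmas are proved in the Appendix.

### 1.3. Relationship to testing over finite families

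*Closure.* Xu et al. [14] showed that FDR control over a finite family amounts to bounding the false discovery proportion, for each candidate set of nulls, by a statistic of expectation at most $\alpha$. We use this e-closure principle, together with their reading of shape functions as calibrators. They derive the closed Benjamini–Yekutieli (BY) procedure, which improves on [2]. Spending the level left unused by the null proportion is the idea behind Solari and Goeman [11] and the anchored procedures of Ramdas [10]; see Goeman [5] for the PRDS case. What is new here is the way this level is spent, and the proof that nothing remains.

*Admissibility.* Sun and Wang [12] showed that closed BY is inadmissible, and asked whether another choice of local statistics gives an admissible procedure for $p$-values. No admissibility is claimed in [10]. We give an explicit answer in the continuum, within symmetric threshold rules. For testing the global null alone, admissibility was studied by Vovk, Wang and Wang [13]. The first of our two types of least favourable configurations descends from Hommel [7] and Guo and Rao [6].

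*Related work.* Olsen, Pini and Vantini [9] study the linear step-up procedure for functional data. Monotone self-consistent procedures over finite families are treated by Blanchard and Roquain [4]. Approximating increasing sets through compact sets is a classical device for stochastic orders; see Kamae, Krengel and O'Brien [8]. We combine it with the random sampling of hypotheses used in [3].

## 2. Setting

### 2.1. Hypotheses and $p$-values

Let $(\mathcal H,\mathfrak H,\Lambda)$ be a finite measure space of hypotheses. After rescaling, we take $\Lambda(\mathcal H)=1$. Let $\pi$ be a probability density with respect to $\Lambda$, and put $d\Pi=\pi\,d\Lambda$. The $p$-values $\mathbf p=(p_h)_{h\in\mathcal H}$ take values in $[0,1]$ and are defined on $(\Omega,\mathfrak F,\mathbb P)$. We keep the assumptions of [3]:

- **(A1)** the set $\mathcal H_0$ of true nulls belongs to $\mathfrak H$;
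- **(A2)** the map $(\omega,h)\mapsto p_h(\omega)$ is jointly measurable;
- **(A3)** $\mathbb P(p_h\le u)\le u$ for all $h\in\mathcal H_0$ and $u\in[0,1]$.

A *procedure* is a data-dependent set $R\subset\mathcal H$ whose indicator is jointly measurable. With $0/0=0$, set
$$\mathrm{FDP}(R)=\frac{\Lambda(R\cap\mathcal H_0)}{\Lambda(R)},\qquad \mathrm{FDR}(R)=\mathbb E\,\mathrm{FDP}(R).$$
The weighted $p$-values are $q_h=p_h/\pi(h)\in[0,\infty]$, and $F(t)=\Lambda(q\le t)$. A *level set* is a set $\{q\le t\}$ with $0\le t<\infty$, or $\{q<t\}$ with $0\le t\le\infty$.

By (A2), there is a countably generated $\sigma$-field $\mathfrak G\subset\mathfrak H$ such that $\pi$ is $\mathfrak G$-measurable and $\mathbf p$ is $\mathfrak F\otimes\mathfrak G$-measurable. We fix one.

### 2.2. Step-up procedures

Fix $\alpha\in(0,1)$. The step-up procedure with non-decreasing, right-continuous shape $\beta$ rejects
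$$\{q\le\alpha\beta(\hat r)\},\qquad \hat r=\max\{r\ge0:F(\alpha\beta(r))\ge r\}.$$
This set has volume $\hat r$ [3, Section 5.2]. The theorem of [3] covers $\beta(r)=r$ under PRDS. Under arbitrary dependence it covers
$$\beta_\nu(r)=\int_{(0,r]}u\,d\nu(u),$$
where $\nu$ is a probability measure on $(0,\infty)$. We assume that $\nu$ is carried by $(0,1]$. This loses nothing, since moving the remaining mass to $1$ can only enlarge the rejection set.

## 3. Main concepts and tools

### 3.1. PRDS conditions

An *increasing cylinder* is an event $\{(p_h)_{h\in J}\in D\}$, where $J$ is finite and $D\subset[0,1]^J$ is a Borel upper set. The process is *finite dimensional weak PRDS* on $\mathcal H_0$ if, for each $h\in\mathcal H_0$ and each increasing cylinder $E$,
$$u\mapsto\mathbb P(E\mid p_h\le u)\ \text{ is non-decreasing where it is defined.}\tag{1}$$
The *strong* property asks instead for a non-decreasing version of $u\mapsto\mathbb P(E\mid p_h=u)$.

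Let $\mathbb L$ be the set of $[0,1]$-valued elements of $L^1(\Lambda)$, with the almost everywhere order. Let $[\mathbf p]\in\mathbb L$ be the class of the observed path. By *general* weak or strong PRDS we mean the same property for all events $\{[\mathbf p]\in D\}\in\mathfrak F$, where $D$ is an upper set of $\mathbb L$.

Recall that $\mathbb P$ is *perfect* if the range of every real random variable contains a Borel set carrying its law. Every probability on a standard Borel space is perfect.

**Proposition 3.1.** *Assume (A2). Let $E=\{[\mathbf p]\in D\}\in\mathfrak F$, where $D\subset\mathbb L$ is an upper set. If $D$ is Borel or $\mathbb P$ is perfect, there are increasing cylinders $E_n$ with $\mathbb P(E\triangle E_n)\to0$. Hence finite dimensional weak (resp. strong) PRDS extends to $E$. In particular, it implies general weak (resp. strong) PRDS whenever $\mathbb P$ is perfect.*

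**Remark 3.2.** For the pointwise order on paths, the implication is false. Let $U,W$ be independent and uniform on $(0,1]$. Put $p_0=U$, and $p_h=1-\mathbf 1\{h=W,\ U>1/2\}$ for $h\in(0,1]$. Each $p_h$ with $h>0$ is almost surely $1$, so finite dimensional PRDS holds. But the pointwise increasing event $\{p_h=1\text{ for all }h>0\}$ equals $\{U\le1/2\}$ and violates (1) at $h=0$.

### 3.2. Calibrators indexed by the null volume

Fix $\gamma\in(0,1/2)$ and let
$$\psi(y)=\int_0^y\frac{u\,du}{(1-u)^2}=\frac y{1-y}+\log(1-y)\ \ge\ \frac{y^2}2 .$$
For $x,r\in[0,1]$, define
$$\beta_x(r)=\beta_\nu(r)+\frac{\psi\big(x\wedge(1-\gamma)r\big)}{1-\gamma},\qquad \tau_x=\alpha\beta_x(1).\tag{2}$$
The associated calibrator, with $\sup\emptyset=0$, is
$$e_x(t)=\sup\{1/r:\ 0<r\le1,\ t\le\alpha\beta_x(r)\},\qquad t\in[0,\infty].$$

Here $x$ stands for the volume of false nulls. As $x$ increases, some level is freed, and (2) spends it on rejection volumes near $x/(1-\gamma)$. The numbers $\tau_x$ are positive and increase strictly on $[0,1-\gamma]$. For $x\ge1-\gamma$ we have $e_x=e_1$.

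For null volumes $s\le\gamma$, the remaining level is spent on a floor. Put $T=\tau_{1-2\gamma}$, $T'=\tau_1+\alpha/\gamma$ and
$$\phi_s=\gamma\mathbf 1_{[0,T]}+c_s\mathbf 1_{(T,T']},\qquad\text{where }c_s\ge0\text{ solves }\int_0^\infty\max(se_1,\phi_s)\,dt=\alpha .$$
Finally, set
$$g_s=\begin{cases}e_{1-s},&\gamma\le s\le1,\\ \max(e_1,\phi_s/s),&0<s\le\gamma.\end{cases}\tag{3}$$

**Lemma 3.3.**

*(a) The function $e_x$ is non-increasing and left-continuous. It is infinite at $0$, at least $1$ on $[0,\tau_x]$, and zero beyond $\tau_x$. It is non-decreasing and right-continuous in $x$, and*
$$\int_0^\infty e_x\,dt=\frac{\alpha}{(1-x)\vee\gamma}.$$
*In particular, $\tau_1\le\alpha/\gamma$.*

*(b) The number $c_s$ exists and is unique. We have $c_\gamma=0$, $c_s>0$ for $s<\gamma$, and*
$$0\le c_s-c_{s'}\le s'-s\qquad(0<s\le s'\le\gamma).\tag{4}$$
*Thus $c_s\le\gamma-s$, and the two lines of (3) agree at $s=\gamma$.*

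*(c) The function $g_s$ is non-increasing and left-continuous, $g_s\ge e_{1-s}$, and $s\int_0^\infty g_s\,dt=\alpha$. If $0<s<1$, then $g_{s'}\downarrow g_s$ as $s'\uparrow s$, and $g_{s/2}\le g_s+C_s$ for a finite constant $C_s$.*

### 3.3. The saturated procedure

Suppose first that $\Lambda$ has no atoms. A *test set* is a set $S\in\mathfrak H$ with $0<\Pi(S)<1$. Put
$$G(S)=\int_S g_{\Pi(S)}(q_h)\,d\Lambda(h).$$

**Definition 3.4.** A set $A\in\mathfrak H$ is *certified* if, for every test set $S$,
$$\Lambda(A\cap S)\le\Lambda(A)\,\big(G(S)\wedge1\big).\tag{5}$$
Let $r^*$ be the largest volume of a certified level set. The *saturated procedure* is
$$R^*=\{h:F(q_h)\le r^*\}.$$

If $\Lambda$ has atoms, apply the definition on $\mathcal H\times[0,1]$, with $\mathbf p$ and $\pi$ constant in the second coordinate. The resulting set does not depend on that coordinate. We may therefore assume that $\Lambda$ has no atoms whenever we study $R^*$.

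**Lemma 3.5.**

*(a) If $A$ is not certified, then (5) fails for a test set on which $q$ is bounded away from $0$.*

*(b) The maximum $r^*$ is attained. The set $R^*$ contains every certified level set and differs from one of them by a null set. Its indicator is jointly measurable.*

When $\pi\equiv1$, certification reduces to a two-parameter condition. Given $\Lambda(S\cap A)$ and $\Lambda(S\setminus A)$, the quantity $G(S)$ is smallest when $S$ collects the largest $p$-values of $A$ and of $A^c$. Let $Q$ be the quantile function of $F$. A level set of volume $r>0$ is then certified if and only if
$$\frac vr\le\Big(\int_{r-v}^r+\int_{1-u}^1\Big)g_{u+v}(Q(y))\,dy\tag{6}$$
for all $v\in[0,r]$ and $u\in[0,1-r]$ with $0<u+v<1$.

### 3.4. Symmetric rules

Take $\mathcal H=[0,1)$ with Lebesgue measure and $\pi\equiv1$. A *rule* assigns a Borel set $R(z)$ to each Borel path $z:[0,1)\to[0,1]$.

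- It is *symmetric* if $R(z)=z^{-1}(B)$, where the Borel set $B$ depends only on the law of $z$ under $\Lambda$.
- It is a *threshold rule* if $R(z)$ is always a level set of $z$, up to a null set.
- It is *valid* if $R(\mathbf p)$ is a procedure with FDR at most $\alpha$ whenever (A1)–(A3) hold.

Inclusions between rules are required for every path, up to null subsets of $\mathcal H$. Step-up procedures are symmetric threshold rules. By (6), so is $R^*$.

## 4. Control of the FDR

### 4.1. Main result

**Theorem 4.1.** *Assume (A1)–(A3).*

**1.** *Suppose that $\mathbf p$ is finite dimensional weak PRDS on $\mathcal H_0$. Let $R$ be a procedure such that, almost surely,*
$$p_h\le\alpha\pi(h)\Lambda(R)\quad\text{for almost every }h\in R.\tag{7}$$
*Suppose that $\Lambda(R)=\Phi([\mathbf p])$ for a non-increasing function $\Phi$ on $\mathbb L$, and that $\Phi$ is Borel or $\mathbb P$ is perfect. Then $\mathrm{FDR}(R)\le\alpha\Pi(\mathcal H_0)$.*

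**2.** *The procedure $R^*$ always contains the step-up procedure with shape $\beta_\nu$. Under arbitrary dependence, $\mathrm{FDR}(R^*)\le\alpha$.*

**3.** *In the setting of Section 3.4, let $2\alpha<\gamma<1/2$.*

*(a) For every $s\in(0,1]$, the supremum of $\mathrm{FDR}(R^*)$ over all processes with $\Lambda(\mathcal H_0)=s$ equals $\alpha$.*

*(b) Let $R'\supset R^*$ be a valid symmetric rule. Then $R'(z)$ is certified for every path $z$. It equals $R^*(z)$ up to a null set whenever $R'(z)$ is a level set or the law of $z$ has no atoms. In particular, $R^*$ is admissible among symmetric threshold rules.*

Point 1 includes the linear step-up procedure. Its volume $\hat r$ is non-increasing on $\mathbb L$. It is also upper semicontinuous, hence Borel: if $z_n\to z$ almost everywhere and $\hat r(z_n)\to r$, Fatou's lemma gives $\Lambda(z\le\alpha\pi r)\ge r$.

Point 3(a) should be compared with the bound $\alpha s$ for the step-up procedure. It shows that the inclusion in point 2 is strict on some paths, for every $\nu$.

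### 4.2. Applications

#### 4.2.1. FDR control under geometric constraints

Let $\mathcal C\subset\mathfrak H$ be any class containing $\emptyset$, such as the convex subsets of a cube or the unions of at most $k$ intervals.

**Corollary 4.2.** *Assume (A1)–(A3) and finite dimensional weak PRDS on $\mathcal H_0$, and let $\mathbb P$ be perfect. Any procedure that selects a set of maximal volume among the members of $\mathcal C$ satisfying (7) has FDR at most $\alpha\Pi(\mathcal H_0)$.*

*Proof.* The supremum of the volumes of these members is a non-increasing function of $[\mathbf p]$. Apply point 1. ∎

The selected set itself need not be monotone in the $p$-values. The corollary covers the Gaussian, distribution function and Poisson examples for which finite dimensional PRDS is proved in [3].

#### 4.2.2. Gain in power under arbitrary dependence

Let $\ell_m=\sum_{k\le m}1/k$. For $m$ equally weighted hypotheses, BY corresponds to $\nu(\{k/m\})=1/(k\ell_m)$, so that $\beta_\nu(k/m)=k/(m\ell_m)$. Closed BY [14] rejects a set $R$ such that, for all non-empty $S$,
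$$\frac{|R\cap S|}{|R|\vee1}\le\sum_{i\in S}\frac{\mathbf 1\{\ell_{|S|}p_i\le\alpha\}}{\lceil|S|\ell_{|S|}p_i/\alpha\rceil\vee1}.\tag{8}$$

**Corollary 4.3.** *Let $\pi\equiv1$.*

*(i) For any $\nu$, if $F(\alpha x^2/2)\ge3x$ for all $x\in(0,x_0]$, then $R^*\supset\{h:p_h\le\alpha x_0^2/2\}$.*

*(ii) Fix $\lambda\in(0,1)$ and $\theta\in(0,1/2)$. Suppose that the empirical distribution function of $m$ $p$-values is uniformly within $m^{-1/4}$ of $(1-\lambda)t+\lambda t^\theta$. As $m\to\infty$, the proportions rejected by BY and closed BY tend to $0$. The saturated version of BY eventually rejects a proportion at least $3x_0$, where*
$$x_0=\big(\lambda(\alpha/2)^\theta/4\big)^{1/(1-2\theta)}.$$

For an i.i.d. sample from this mixture, the hypothesis of (ii) holds with probability tending to $1$.

*Proof.* Let $A=\{\mathbf p\le t\}$ have volume $r>0$, and let $S$ be a test set of volume $1-x$. Inequality (5) holds in each of the following cases:

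- $t\le\alpha\beta_x(r)$, because then $e_x(p_h)\ge1/r$ on $A$;
- $F(\alpha\beta_x(u))\ge x+u$ for some $u\in(0,1]$, because then $e_x(p_h)\ge1/u$ on a part of $S$ of volume $u$, so $G(S)\ge1$.

Note that $\beta_x(u)\ge(x\wedge u/2)^2/2$. For (i), take $t=\alpha x_0^2/2$, so that $r\ge3x_0$. The first case applies for $x\ge x_0$. The second applies for $x<x_0$, with $u=2x$.

For (ii), when $m^{-1/4}\le x\le x_0$ we have
$$F(\alpha x^2/2)\ge\lambda(\alpha/2)^\theta x^{2\theta}-x\ge3x.$$
When $x<m^{-1/4}$, take $u=\lceil m^{3/4}\rceil/m$. For large $m$,
$$F(\alpha\beta_x(u))\ge\lambda(\alpha/\ell_m)^{1/2}m^{-1/8}-m^{-1/4}\ge3m^{-1/4}\ge x+u.$$
We conclude as in (i).

BY only rejects $p$-values at most $\alpha/\ell_m$. If closed BY rejects $i$, then (8) with $S=\{i\}\cup\{j:p_j>\alpha\}$ gives $p_i\le\alpha/\ell_{|S|}$, and $|S|\to\infty$. Both thresholds tend to $0$, and hence so do both rejected proportions. ∎

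Anchoring BY with a pilot run at a fixed larger level, as in [10], also gives a vanishing proportion here, since all its rejections belong to the pilot set.

## 5. Proof of Theorem 4.1

### 5.1. From finite dimensional to general PRDS

*Proof of Proposition 3.1.* We may assume $\mathbb P(E)>0$. The variable $Z=[\mathbf p]$ takes values in the Polish space $\mathbb L_{\mathfrak G}$ of $\mathfrak G$-measurable classes in $\mathbb L$. It is measurable, because each $\|Z-y\|_1$ is measurable by Fubini's theorem.

*Approximating the path.* Let $(\mathcal P_n)$ be increasing finite partitions generating $\mathfrak G$. Let $\bar Z_n$ be obtained by averaging the path over each cell of $\mathcal P_n$. Martingale convergence and dominated convergence give $\mathbb E\|Z-\bar Z_n\|_1\to0$.

In each cell of positive volume, draw $n$ independent points from the normalized restriction of $\Lambda$. Replace the cell average by the mean of the $p$-values at these points, and call the result $Z_n$. Averaged over the points, $\mathbb E\|Z_n-\bar Z_n\|_1\le n^{-1/2}$. By (A2) and Fubini's theorem, some deterministic choice of points satisfies the same bound. With this choice, $\mathbb E\|Z_n-Z\|_1\to0$, and $Z_n$ is a continuous non-decreasing function of finitely many $p$-values.

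*Approximating the event.* There is a Borel set $B\subset D\cap\mathbb L_{\mathfrak G}$ with $\mathbb P(Z\in B)=\mathbb P(E)$. This is immediate if $D$ is Borel. If $\mathbb P$ is perfect, then by Borel isomorphism the range of $(Z,\mathbf 1_E)$ contains a Borel set of full probability. Its section at $1$ is a suitable $B$.

Given $\varepsilon>0$, choose a non-empty compact set $K\subset B$ with $\mathbb P(Z\in K)\ge\mathbb P(E)-\varepsilon$. Define
$$f(z)=\min_{y\in K}\|(y-z)_+\|_1 .$$
This function is non-increasing and 1-Lipschitz. It vanishes exactly when $z$ dominates a member of $K$. Hence $\{Z\in K\}\subset\{f(Z)=0\}\subset E$. For $\delta>0$, the event $\{f(Z_n)\le\delta\}$ is an increasing cylinder, and
$$\mathbb P\big(E\triangle\{f(Z_n)\le\delta\}\big)\le\varepsilon+\mathbb P(\|Z_n-Z\|_1>\delta)+\mathbb P(0<f(Z)\le2\delta).$$
Let $n\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. This gives the cylinders $E_n$.

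Property (1) passes to the limit. For the strong property, $\mathbb P(E_n\mid p_h)\to\mathbb P(E\mid p_h)$ in $L^1$, hence almost surely along a subsequence. The upper limit of the non-decreasing versions along this subsequence is non-decreasing. ∎

*Proof of point 1.* We use Lemma 3.2 of [4], also stated as Lemma 5.1(i) of [3]. Let $U,V\ge0$, with $\mathbb P(U\le u)\le u$ for all $u\in[0,1]$. Suppose that $u\mapsto\mathbb P(V<r\mid U\le u)$ is non-decreasing for every $r$. The lemma says that
$$\mathbb E\big[\mathbf 1\{U\le cV,\ V>0\}/V\big]\le c$$
for all $c>0$, and hence also for $c=0$.

Take $V=\Lambda(R)$ and $U=p_h$ with $h\in\mathcal H_0$. Since $\{\Phi<r\}$ is an upper set, Proposition 3.1 provides the required monotonicity. By (7) and Fubini's theorem,
$$\mathrm{FDR}(R)\le\int_{\mathcal H_0}\mathbb E\,\frac{\mathbf 1\{p_h\le\alpha\pi(h)V,\ V>0\}}V\,d\Lambda(h)\le\alpha\Pi(\mathcal H_0).\qquad∎$$

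### 5.2. The saturated procedure controls the FDR

If $\hat r>0$, then $g_s(q_h)\ge e_0(q_h)\ge1/\hat r$ on the step-up set, for every $s$. This set is therefore certified. If $\hat r=0$, it is null and again certified. By Lemma 3.5(b), it is contained in $R^*$.

For $h\in\mathcal H_0$, (A3) gives $\mathbb P(q_h\le t)\le\pi(h)t$. Since $g_s$ is non-increasing,
$$\mathbb E\,g_s(q_h)\le\pi(h)\int_0^\infty g_s\,dt=\alpha\pi(h)/s .$$
As $R^*$ is certified, every test set $S\subset\mathcal H_0$ satisfies
$$\mathbb E\,\frac{\Lambda(R^*\cap S)}{\Lambda(R^*)}\le\mathbb E\,G(S)\le\alpha.$$

If $0<\Pi(\mathcal H_0)<1$, take $S=\mathcal H_0$. If $\Pi(\mathcal H_0)=1$, take test sets increasing to $\mathcal H_0$ up to a null set, and use monotone convergence. Such sets exist because $\Lambda$ has no atoms. If $\Pi(\mathcal H_0)=0$, then almost surely $q=\infty$ almost everywhere on $\mathcal H_0$, and the FDR is $0$. This proves point 2. ∎

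### 5.3. Least favourable configurations

We now work under the assumptions of point 3. In particular, $T'\le2\alpha/\gamma<1$.

Fix $s\in(0,1]$, and put $x=1-s$ and $\mathcal H_0=[0,s)$. A *configuration* specifies the distribution of the values of a path on $\mathcal H_0$ and on its complement. It determines the FDP of any symmetric rule.

To realize a configuration as a process, lay out the two quantile functions on $[0,s)$ and $[s,1)$. Then shift the first cyclically by a uniform random amount. Every null $p$-value now has the specified null distribution as its law.

For each $t>0$ with $g_s(t)>0$, we define a configuration $K_t$, a number $v(t)\in(0,s]$ and a level set $A_t$, in such a way that
$$\mathrm{FDP}(A_t)=v(t)g_s(t).\tag{9}$$

**Type I: $g_s(t)=e_x(t)$.** Put
$$r=1/e_x(t),\qquad v(t)=s\wedge\max(r-x,\gamma r),\qquad y=r-v(t).$$
Then $x\wedge(1-\gamma)r\le y\le x$. Give the value $t$ to a volume $v(t)$ of true nulls, and the value $0$ to a volume $y$ of false nulls. All other values are $1$. Let $A_t$ be the set of points with value at most $t$. It has volume $r$.

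**Type II: $g_s(t)>e_x(t)$.** Here $s<\gamma$. The number $b=sg_s(t)$ equals $\gamma$ if $t\le T$, and $c_s$ otherwise. For a small parameter $\delta>0$, put
$$v(t)=s,\quad t_0=\tfrac12(t\wedge\tau_0),\quad r=\delta st_0,\quad w=\frac1{2e_0(\tau_0)},\quad w'=(1-2\gamma)w.$$
Note that $0<w\le1/2<1-s$. Assign the values as follows.

- True nulls take the value $t_0$ on a volume $br$, and the value $t$ elsewhere.
- False nulls take the value $0$ on a volume $(1-b)r$, the value $\tau_0$ on a volume $w$, and the value $\tau_{w'}$ elsewhere.

Let $A_t$ be the set of points with value at most $t_0$. It has volume $r$. In this type, a very small set is certified by the evidence at points outside it.

Identity (9) holds in both types.

**Lemma 5.1.** *The set $A_t$ is certified in $K_t$. Moreover,*
$$\int_{\{g_s>0\}}\frac s{v(t)}\,dt\le\frac{2\alpha}\gamma<1.\tag{10}$$

*Proof.* Let $S'$ be a test set of volume $s'$, and put $x'=1-s'$. If $S'$ contains a positive volume of zeros, then $G(S')=\infty$ and (5) holds. Assume it does not.

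In type I, $x'\ge y$ and $\beta_y(r)=\beta_x(r)$. Therefore $g_{s'}(t)\ge e_y(t)\ge1/r$, which gives (5).

In type II, $\Lambda(A_t\cap S')\le br$, so it suffices to prove $G(S')\ge b$. The values $t_0,\tau_0,\tau_{w'}$ are all at most $T$. There are three cases.

*Case $s'\le\gamma$.* Here $G(S')$ is at least the average over $S'$ of $\phi_{s'}$ evaluated along the path. If $t\le T$, this average is $\gamma=b$. Otherwise $b=c_s$, and the integrand equals $\gamma$ except on a volume at most $s$, where it equals $c_{s'}\le\gamma$. For $s'\le s$, the average is at least $c_{s'}\ge c_s$. For $s'>s$, (4) gives
$$s'G(S')\ge sc_{s'}+(s'-s)\gamma\ge sc_s+(s'-s)(\gamma-s)\ge s'c_s .$$

*Case $s'>\gamma$ and $x'\le w'$.* The set $S'$ contains a volume at least $w-w'=2\gamma w$ of points with value $\tau_0$. So $G(S')\ge2\gamma w\,e_0(\tau_0)=\gamma\ge b$.

*Case $s'>\gamma$ and $x'>w'$.* The calibrator $e_{x'}$ is at least $1$ at the value of every false null. So $G(S')\ge s'-s$. This is at least $c_s$, and it is at least $\gamma$ when $s'\ge2\gamma$. The only remaining possibility is $t\le T$ and $s'<2\gamma$. Then all values are at most $T\le\tau_{x'}$, so $G(S')\ge s'>\gamma$.

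It remains to prove (10). If $s\ge\gamma$, only type I occurs and $v(t)\ge\gamma/g_s(t)$. The integral is then at most $\alpha/\gamma$. If $s<\gamma$, then $v(t)=s\wedge\gamma r$ in type I. In both types we thus have $s/v(t)\le\max(1,e_1(t))$. The integral of this bound over $(0,T']$ is $\int e_1\,dt+T'-\tau_1=2\alpha/\gamma$. ∎

### 5.4. A perturbation argument

Call a symmetric rule *tight at $s$* if, for all sufficiently small $\delta$, its FDP in every $K_t$ is at least $v(t)g_s(t)$.

**Lemma 5.2.** *Let $R'$ be a valid symmetric rule that is tight at $s$. Then its worst-case FDR at null volume $s$ equals $\alpha$. Moreover, $A=R'(z)$ satisfies (5) for every path $z$ and every test set $S$ of volume $s$ on which $z$ is bounded away from $0$.*

*Proof.* Fix such $z$ and $S$, and put $d=\Lambda(R'(z)\cap S)/\Lambda(R'(z))$. Let $Y$ be the value of $z$ at a uniform point of $S$, and let $U$ be an independent uniform variable on $[0,1]$.

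For $0<\eta<\inf_Sz$, the variable $Y-\eta U$ has a density $\rho\le1/\eta$ on $(0,1]$. Put $\varepsilon=\min(\eta,1-2\alpha/\gamma)$, so that $\varepsilon\rho\le1$. Draw a configuration as follows:

- with probability $\varepsilon/(1+\delta)$, take the configuration of $z$ with null set $S$;
- take $K_t$ according to the density $\dfrac{s\,(1-\varepsilon\rho(t))}{(1+\delta)\,v(t)}$ on $\{g_s>0\}$;
- with the remaining probability, set all values to $1$.

By (10), the remaining probability is non-negative. Realize the chosen configuration by a random shift. The resulting process is jointly measurable.

We check (A3). Let $u<1$. In $K_t$, a given null $p$-value is at most $u$ with probability $(v(t)/s)\mathbf 1\{t\le u\}$ in type I. In type II, this probability is at most
$$\mathbf 1\{t\le u\}+\delta t_0\mathbf 1\{t_0\le u\}\le\mathbf 1\{t\le u\}+\delta u.$$
Since $\mathbb P(Y\le u)\le\int_0^u\rho\,dt$, every $h\in\mathcal H_0$ satisfies
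$$(1+\delta)\,\mathbb P(p_h\le u)\le\varepsilon\,\mathbb P(Y\le u)+\int_0^u(1-\varepsilon\rho)\,dt+\delta u\le(1+\delta)u .$$

Validity and tightness now give
$$(1+\delta)\alpha\ge(1+\delta)\,\mathrm{FDR}(R')\ge\varepsilon d+s\int(1-\varepsilon\rho)g_s\,dt=\alpha+\varepsilon\big(d-s\,\mathbb E\,g_s(Y-\eta U)\big).$$
Letting $\delta\to0$ yields $d\le s\,\mathbb E\,g_s(Y-\eta U)$. Now let $\eta\to0$. The function $g_s$ is left-continuous and bounded outside any neighbourhood of $0$. Hence $d\le s\,\mathbb E\,g_s(Y)=G(S)$, which is (5).

The same mixture with $\varepsilon=0$ requires neither $z$ nor $S$. It has FDR at least $\alpha/(1+\delta)$, which proves the first assertion. ∎

### 5.5. Proof of point 3

Let $R'\supset R^*$ be valid and symmetric. By Lemmas 5.1 and 3.5(b), $R'$ contains $A_t$ in every $K_t$. By symmetry, it rejects either all or none of the points sharing a given value. We show in four steps that $R'$ is tight at every $s$.

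*Step 1: $s\ge\gamma$.* Only type I occurs, and $R'$ is either $A_t$ or $\mathcal H$. In the first case, (9) applies. In the second, the FDP is
$$s\ge\max(1-x/r,\gamma)=v(t)g_s(t).$$
So $R'$ is tight at $s$. Lemma 5.2 is now available for test sets of volume at least $\gamma$.

*Step 2: type II configurations.* Fix $s<\gamma$ and take $\delta<w'$. The set $A_t^c$ has volume $1-r\in[\gamma,1)$, and the path is bounded away from $0$ on it. We have $r\le\delta$, $e_r(\tau_{w'})=0$ and $se_1(t)<b\le\gamma$. Therefore
$$G(A_t^c)\le w\,e_\delta(\tau_0)+\gamma .$$
The right side does not depend on $t$ and tends to $1/2+\gamma<1$ as $\delta\to0$. For small $\delta$ it is at most some fixed $\kappa<1$.

By Step 1, $\Lambda(R')-r\le\kappa\Lambda(R')$, so $\Lambda(R')\le\delta/(1-\kappa)$. On the other hand, each value taken outside $A_t$ occupies a volume at least $\min(s,w,1-s-w)-\delta$. Hence $R'=A_t$ for all small $\delta$, uniformly in $t$.

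*Step 3: very small $s$.* By Lemma 3.3(b), all small enough $s$ satisfy $s\le(1-\gamma)c_s$. In a type I configuration for such $s$, we have $s/r=sg_s(t)\ge c_s$, and so $r\le1-\gamma$. The points with value $1$ then form a test set of volume at least $\gamma$ on which $G=0$. By Step 1, $R'$ does not reject them, so $R'=A_t$. Together with Step 2, this shows that $R'$ is tight at all small enough $s$.

*Step 4: all $s<\gamma$.* Suppose that, for some path, $R'$ rejects a positive volume of points with value $1$. A small subset $S$ of these points has $G(S)=0$, because $T'<1$. This contradicts Step 3 and Lemma 5.2. Thus $R'=A_t$ in every type I configuration. With Step 2, $R'$ is tight at every $s$.

Taking $R'=R^*$ in Lemma 5.2 proves 3(a). For general $R'$, Lemmas 5.2 and 3.5(a) show that $A=R'(z)$ is certified for every $z$. If $A$ is a level set, then $\Lambda(A)\le r^*$, and so $A=R^*(z)$ up to a null set.

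Finally, suppose that the law of $z$ has no atoms. Take a level set $L$ with $\Lambda(L)=\Lambda(A)$. It suffices to show that $L$ is certified. For a test set $S$, put $a=\Lambda(L\cap S)-\Lambda(A\cap S)$. If $a\le0$, then (5) for $L$ follows from (5) for $A$.

If $a>0$, both $S\cap(L\setminus A)$ and $(A\setminus L)\setminus S$ have volume at least $a$. Remove from $S$ a volume $a$ of the first set and add a volume $a$ of the second. The new set $S'$ satisfies
$$\Lambda(S')=\Lambda(S),\qquad \Lambda(A\cap S')=\Lambda(L\cap S),\qquad G(S')\le G(S).$$
So (5) for $(A,S')$ implies (5) for $(L,S)$. This completes the proof. ∎

## 6. Discussion

### 6.1. Scope of the admissibility statement

Point 2 holds for all spaces, weights and levels. Point 3 is narrower: it concerns the unit interval, uniform weights, $\alpha<1/4$ and deterministic symmetric competitors. We do not treat rules that use the location of the hypotheses or external randomization.

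Type II configurations use rejection sets of arbitrarily small volume, so the proof is specific to the continuum. Over a finite family, $R^*$ remains valid and has the gain described in Corollary 4.3. We claim neither that it is admissible there nor that it contains closed BY on every input.

### 6.2. Power under positive dependence

Point 1 enlarges the class of procedures covered by finite dimensional PRDS, but it keeps the factor $\Pi(\mathcal H_0)$. The processes built in Section 5.4 need not be PRDS, so they give no information about admissibility under that assumption.

## Appendix: Calibrators and measurability

*Proof of Lemma 3.3.* (a) By right-continuity of $\beta_x$, for $r\in(0,1]$,
$$e_x(t)\ge1/r\iff t\le\alpha\beta_x(r).$$
Also, $\beta_x(r)$ is continuous and non-decreasing in $x$. These two facts give all the assertions except the value of the integral.

Let $\nu_x$ be the sum of $\nu$ and the image, under $y\mapsto y/(1-\gamma)$, of the measure $(1-y)^{-2}dy$ on $(0,x\wedge(1-\gamma)]$. Then $\beta_x(r)=\int_{(0,r]}u\,d\nu_x(u)$, and $\nu_x$ has total mass $1/((1-x)\vee\gamma)$. On $(0,\tau_x]$, the function $1/e_x$ is the generalized inverse of $\alpha\beta_x$. It therefore maps Lebesgue measure to $\alpha r\,d\nu_x(r)$. Hence $\int e_x\,dt=\alpha\nu_x((0,1])$.

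(b) For $s\le\gamma$ and $c\ge0$, let
$$I(s,c)=\int_0^\infty\max\big(se_1,\ \gamma\mathbf 1_{[0,T]}+c\mathbf 1_{(T,T']}\big)\,dt.$$
This function is continuous. Since $e_1\ge1$ on $[0,\tau_1]$ and $T<\tau_1$, we have $I(\gamma,0)=\alpha$, and $I(s,0)<\alpha$ for $s<\gamma$. For $s\le s'$ and $c\le c'$,
$$0\le I(s',c)-I(s,c)\le(s'-s)\frac\alpha\gamma,\qquad I(s,c')-I(s,c)\ge(c'-c)\frac\alpha\gamma .$$
The last bound comes from the interval $(\tau_1,T']$, where $e_1=0$. Existence, uniqueness and the stated positivity of $c_s$ follow. So does (4), because
$$I(s,c_s)-I(s,c_{s'})=I(s',c_{s'})-I(s,c_{s'}).$$

(c) All assertions but the last follow from (a), (b) and (3). If $x'\ge x>0$ and $(1-\gamma)r\le x$, then $\beta_{x'}(r)=\beta_x(r)$. Thus $e_{x'}\le\max(e_x,1/x)$. It follows that $g_{s/2}\le\max\big(g_s,\,1/(1-s),\,2\gamma/s\big)$. ∎

*Proof of Lemma 3.5.* (a) If (5) fails for $S$, then $G(S)<1$, so $q>0$ almost everywhere on $S$. The sets $S^k=S\cap\{q>1/k\}$ therefore increase to $S$ up to a null set. By Lemma 3.3(c) and dominated convergence, $G(S^k)\to G(S)$. Thus (5) fails for $S^k$ when $k$ is large.

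(b) The level sets form a compact family for the pseudometric $\Lambda(A\triangle B)$. Indeed, every sequence has a monotone subsequence, whose limit is a level set. Each inequality (5) is a closed condition on $A$, and $\emptyset$ is certified. So $r^*$ is attained.

If $h$ belongs to a certified level set $A$, then $F(q_h)\le\Lambda(A)\le r^*$, so $h\in R^*$. Also $\Lambda(F(q)\le r^*)\le r^*$. Hence $R^*$ differs from a maximizing level set by a null set.

For measurability, we first reduce (5) to countably many conditions. The conditional expectations $\mathbb E_\Lambda[\mathbf 1_S\mid\mathfrak G]$, for $S\in\mathfrak H$, form a subset of the separable space $L^1(\mathfrak G)$. Choose deterministic sets $S_n$ whose conditional expectations are dense in this subset. Put $S_{n,k}=S_n\cap\{q>1/k\}$.

Suppose that a level set $A$ is not certified, and take $S^k$ as in (a). By Lemma 3.3(c), there is $s'\in(0,\Pi(S^k))$ such that
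$$\Lambda(A\cap S^k)>\Lambda(A)\int_{S^k}g_{s'}(q)\,d\Lambda .$$
The functions $\mathbf 1_A$, $\pi$ and $g_{s'}(q)$ are $\mathfrak G$-measurable and integrable on $\{q>1/k\}$. Their integrals over $S_{n,k}$ can therefore be made simultaneously as close as we wish to their integrals over $S^k$. For a suitable $n$, we get $s'<\Pi(S_{n,k})<1$, and (5) fails for $S_{n,k}$. So a level set is certified if and only if it satisfies (5) for those $S_{n,k}$ that are test sets.

The sets $\{q\le t\}$ with $t$ rational, together with $\emptyset$, are dense among the level sets. By compactness, $r^*\ge a$ if and only if the following holds for every $N\ge1$: one of these countably many sets has volume at least $a-1/N$ and satisfies (5) up to an additive error $1/N$ for all test sets $S_{n,k}$ with $n,k\le N$. By (A2) and Fubini's theorem, this condition defines an event. Thus $r^*$ is measurable. Since $(\omega,h)\mapsto F(q_h)$ is jointly measurable, so is the indicator of $R^*$. ∎

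## References

[1] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57** 289–300.

[2] Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* **29** 1165–1188.

[3] Blanchard, G., Delattre, S. and Roquain, E. (2014). Testing over a continuum of null hypotheses with False Discovery Rate control. *Bernoulli* **20** 304–333.

[4] Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* **2** 963–992.

[5] Goeman, J. (2026). A uniform improvement of the Benjamini–Hochberg procedure via e-closure. arXiv:2606.01854.

[6] Guo, W. and Rao, M.B. (2008). On control of the false discovery rate under no assumption of dependency. *J. Statist. Plann. Inference* **138** 3176–3188.

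[7] Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biom. J.* **25** 423–430.

[8] Kamae, T., Krengel, U. and O'Brien, G.L. (1977). Stochastic inequalities on partially ordered spaces. *Ann. Probab.* **5** 899–912.

[9] Olsen, N.L., Pini, A. and Vantini, S. (2021). False discovery rate for functional data. *TEST* **30** 784–809.

[10] Ramdas, A. (2026). Anchored multiple testing: A transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

[11] Solari, A. and Goeman, J. (2017). Minimally adaptive BH: A tiny but uniform improvement of the procedure of Benjamini and Hochberg. *Biom. J.* **59** 776–780.

[12] Sun, L. and Wang, R. (2026). Admissibility and complete classes for false discovery rate control with e-values. arXiv:2607.14380.

[13] Vovk, V., Wang, B. and Wang, R. (2022). Admissible ways of merging p-values under arbitrary dependence. *Ann. Statist.* **50** 351–375.

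[14] Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: A general principle for multiple testing. arXiv:2509.02517.
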